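# Dimension Reduction in ℓ₁ for Cut Systems with a Forbidden Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite $\ell_1$ metric is a weighted sum of cuts, and some $n$-point $\ell_1$ metrics need polynomially many dimensions. We give two combinatorial conditions on the cuts that guarantee dimension reduction for all choices of weights.

If the cut system has Littlestone dimension $L$, the metric embeds into $\ell_1$ with distortion $1+\epsilon$ in $2^{O(L/\epsilon)}\log n$ dimensions. For bounded $L$ this is an analogue of the Johnson-Lindenstrauss lemma. The exponential dependence on $L$ is necessary for small $\epsilon$, and linear maps fail even when $L=2$.

If the cut system has bounded *breadth*, a linear map achieves distortion $1+\epsilon$ in $\mathrm{poly}(1/\epsilon)\log^2 n/\log\log n$ dimensions. This covers all totally decomposable metrics. It answers a question of Charikar and Sahai about circular decomposable metrics and $K_{2,3}$-minor-free graphs.

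We also show that a hereditary class of cut systems has embeddings of bounded distortion and bounded dimension exactly when its star number is bounded. Finally, bounded VC dimension does not give polylogarithmic dimension: cuts by lines in the plane can need $\exp((\log n)^{1-o(1)})$ dimensions at any constant distortion.

## 1. Introduction

A map $F$ from a metric space $(X,\rho)$ into $\ell_1^d$ has distortion at most $D$ if, after scaling,
$$\rho(x,y)/D\le \|F(x)-F(y)\|_1\le\rho(x,y)\qquad\text{for all }x,y.$$
For $n$ points in Euclidean space, $O(\epsilon^{-2}\log n)$ dimensions suffice for distortion $1+\epsilon$ [15]. This fails in $\ell_1$, so one wants to know which $\ell_1$ metrics do admit dimension reduction.

We study this question through cuts. A *cut system* on an $n$-point set $X$ is a finite family $\mathcal C$ of bipartitions of $X$. Given positive weights $w_c$, let $\rho(x,y)$ be the weight of the cuts separating $x$ from $y$. Points at distance zero are identified. Every finite $\ell_1$ metric arises in this way.

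We fix a side of each cut and identify a point with the set of cuts whose fixed side contains it. Thus $x\subseteq\mathcal C$ and $\rho(x,y)=w(x\triangle y)$. An embedding is *linear* if it is linear in the indicator vector of $x$. Up to translation, this notion does not depend on the choice of sides. Throughout, $0<\epsilon\le1/2$, and unmarked norms are $\ell_1$ norms.

**Known results on dimension reduction:** Charikar and Sahai [11] showed that linear maps cannot reduce dimension in $\ell_1$ in general. Brinkman and Charikar [7] proved that arbitrary maps may need $n^{\Omega(1/D^2)}$ dimensions. Simpler proofs and near-isometric versions appear in [18, 2, 21].

The positive results concern particular families. Trees embed with distortion $1+\epsilon$ in $O_\epsilon(\log n)$ dimensions, by Lee, de Mesmay and Moharrami [17]. Sparse vectors are treated in [11, 6], and tree Ising models, with constant distortion, in [10].

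The closest results to ours are those of [11]. They give $O_\epsilon(\log^2 n)$ dimensions with distortion $3+\epsilon$ for circular decomposable metrics, and with constant distortion for $K_{2,3}$-minor-free graphs. That paper asks whether both families admit distortion $1+\epsilon$ in polylogarithmic dimension. To our knowledge this has remained open.

**Our results:** We use three parameters of a cut system, none of which involves the weights.

The *Littlestone dimension* $L(Y)$ of a nonempty set $Y$ of points is its optimal mistake bound [19]. A singleton has $L(Y)=0$. In general, $L(Y)\le\ell$ if there is a guess $h_Y\subseteq\mathcal C$ such that, for each cut $c$, the set $\{y\in Y: c\in y\triangle h_Y\}$ is empty or has dimension at most $\ell-1$. We write $L=L(X)$. Guessing by majority gives $L\le\log_2 n$.

Bounded $L$ is equivalent to the absence of long *ladders* (see [1]). A ladder consists of points $x_0,\dots,x_m$ and cuts $c_1,\dots,c_m$, where $c_i$ separates $x_0,\dots,x_{i-1}$ from $x_i,\dots,x_m$.

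A *star* of size $m$ consists of points $y_1,\dots,y_m$ and cuts $c_1,\dots,c_m$, where $c_i$ separates $y_i$ from all the other $y_j$. It is a *fan* if some point of $X$ lies on the side of $y_i$ in $c_i$ for every $i$. The *star number* is the largest size of a star; up to an additive 1, it is the parameter of Hanneke and Yang [13]. The *breadth* is the largest size of a fan.

The following hold for all weights.

* **Bounded Littlestone dimension** (Theorem 4). Distortion $1+\epsilon$ is possible in $2^{O(L/\epsilon)}\log n$ dimensions. Standard examples with bounded $L$ are cuts with a side of bounded size, $K_{t,t}$-free incidence systems, zero sets of polynomials from a space of bounded dimension, and halfspaces with a fixed margin in any dimension.
* **Bounded breadth** (Theorem 6). For breadth at most $s$, a linear map has distortion $1+\epsilon$ in $\epsilon^{-O_s(1)}\log^2n/\log\log n$ dimensions. Breadth at most 2 is exactly the weak compatibility of Bandelt and Dress [4], so all totally decomposable metrics are covered. For the two families in the question of [11], the factor depending on $\epsilon$ is $O(\epsilon^{-3}\log(1/\epsilon))$ (Theorem 7).
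* **Bounded star number** (Theorem 5). The dimension can be made independent of $n$. For classes closed under deleting points and cuts, this condition is also necessary.

The first two conditions are incomparable. A path has breadth 2 and unbounded $L$. The system whose points are $\emptyset$, $\mathcal C$ and the singletons has $L\le2$ and unbounded breadth. So neither condition is necessary, and we do not obtain a characterization of polylogarithmic dimension.

We also prove three lower bounds. Linear maps can need polynomial dimension when $L\le2$ (Theorem 1). For $\epsilon\le1/120$, the dimension can grow exponentially in each of the three parameters (Theorem 2). Finally, Theorem 3 concerns the crossing metric of [14], which counts the lines of a planar arrangement that separate two points. This cut system has VC dimension at most 2, yet it can need $\exp((\log n)^{1-o(1)})$ dimensions at any constant distortion. For points in convex position the same metric is circular decomposable.

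**Organization:** Section 2 contains the lower bounds. Section 3 treats Littlestone dimension, and Section 4 treats star number. Section 5 reduces bounded breadth to bounded star number and derives the result on circular decomposable metrics.

## 2. Lower Bounds

### 2.1. Linear embeddings

Take a projective plane of order $q$. Its $N=q^2+q+1$ elements are the cuts, with unit weights. Let $X$ consist of $\emptyset$, the singletons and the lines. Then $L\le2$: guess $\emptyset$, and after an error at $c$ guess $\{c\}$. A second error determines a line.

We use a second moment argument, as in [11]. Let $A$ be a non-expanding linear map into $\ell_1^d$. Its columns have Euclidean norm at most 1. The indicator vectors $z$ of the lines satisfy $\sum zz^T=qI+J$, where $J$ is the all-ones matrix. If $\bar z$ is their mean, then
$$\sum_z(z-\bar z)(z-\bar z)^T=qI+\big(1-(q+1)^2/N\big)J\preceq qI .$$
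Hence $\sum_z\|A(z-\bar z)\|_2^2\le qN$. By averaging, two distinct lines have $\|A(z-z')\|_2^2\le 2qN/(N-1)\le4q$. Their images are at $\ell_1$ distance at most $2\sqrt{qd}$, while $\rho(z,z')=2q$.

**Theorem 1** *For infinitely many $n$ there is an $n$-point cut system with $L\le2$ and unit weights on which every linear map into $\ell_1^d$ has distortion $\Omega(n^{1/4}/\sqrt d)$.*

### 2.2. The comb

Fix $m\ge2$ and $t\ge1$. The cuts are the words in $\{1,\dots,m\}^t$, in lexicographic order and with unit weights. A *block* $I$ is the set of words with a given prefix of length less than $t$. It splits by the next letter into children $I_1,\dots,I_m$.

The points of the *comb* are all initial segments of the order, together with the sets
$$P\cup I_{i+1}\cup\dots\cup I_m\qquad(1\le i<m),$$
where $I$ is a block and $P$ is the set of words before $I$. There are $n=2m^t$ points.

The extra points coming from blocks of one size form a chain under inclusion, so $t+1$ chains cover $X$. In a star, the points with $c_i\in y_i$ are pairwise incomparable, and so are those with $c_i\notin y_i$. Thus the star number is at most $2t+2$.

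Let $F$ map the comb into $\ell_1^d$ with distortion $1+\epsilon$, where $\epsilon\le1/(60m)$. We apply Regev's entropy method [21]. For an interval $A$ of words preceded by the segment $P$, put $v_A=F(P\cup A)-F(P)$. Put $a_A=\sum_{c\in A}|v_{\{c\}}|$, with absolute values taken coordinatewise. Then $a_A\ge|v_A|$ and $\|a_A-|v_A|\|\le\epsilon|A|$.

Split a block as $A=I_1\cup\dots\cup I_i$ and $B=I\setminus A$. For reals $p,u,q,z$, the four-point condition says
$$|p-q|+|u-z|\le\max\{|p-u|+|q-z|,\ |u-q|+|z-p|\}.$$
The right side is at most the perimeter of the quadrilateral $puqz$ minus $\min\{|p-u|,|u-q|\}$.

Apply this in each coordinate $j$ to the images of $P$, $P\cup A$, $P\cup I$ and $P\cup B$. The perimeters sum to at most $2|I|$, and the diagonals sum to at least $2(1-\epsilon)|I|$. Hence $\sum_j\min\{|v_A(j)|,|v_B(j)|\}\le2\epsilon|I|$, and so
$$\sum_j\min\{a_A(j),a_B(j)\}\le3\epsilon|I|. \tag{1}$$

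Choose a word $c$ and a coordinate $j$ with probability proportional to $|v_{\{c\}}(j)|$. The normalizing constant is at least $(1-\epsilon)m^t$, so $H(c)\ge t\log_2m+\log_2(1-\epsilon)$.

Given $j$ and a prefix of $c$ with block $I$, predict the next letter to be a median of the weights $a_{I_1}(j),\dots,a_{I_m}(j)$. The weight outside the median child is at most the sum of the minima in (1) over the $m-1$ splits. So at each position the prediction fails with probability at most $3\epsilon(m-1)/(1-\epsilon)\le1/20$.

By Fano's inequality, each letter has entropy at most $0.29+0.05\log_2m\le0.34\log_2m$ given $j$ and the earlier letters. Therefore
$$\log_2d\ge H(c)-H(c\mid j)\ge(t/2)\log_2m .$$

**Theorem 2** *The comb has star number and breadth at most $2t+2$. Every embedding of it into $\ell_1^d$ with distortion at most $1+1/(60m)$ has $d\ge m^{t/2}$. For $m=2$ the comb has $L\le t+1$, so $d\ge2^{(L-1)/2}$.*

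### 2.3. Lines in the plane

We build many geodesics that branch at many scales, in the manner of the diamond graphs [7] and of Ostrovskii's thick families [20]. A progression-free set lets us realize the branching with straight lines.

Fix $m\ge2$. By Behrend's theorem [5] there are integers $1\le\alpha_1<\dots<\alpha_m\le R$, with $R=m^{1+o(1)}$, that contain no three-term arithmetic progression. Let $T=\{2\alpha_1,\dots,2\alpha_m\}$ and $Q=2m^2$.

A line $c$ is specified by bits $\beta_1,\dots,\beta_m\in\{0,1\}$ and digits $\eta_1,\dots,\eta_{2R}$. We require $\eta_j=0$ for $j\in T$, and $\eta_j\in\{1,\dots,Q\}$ otherwise. The line is the graph of
$$\xi\mapsto\sum_j\eta_j\tau^j+\xi\sum_b\beta_b\tau^{\alpha_b},$$
for a small $\tau>0$. Let $N$ be the number of lines.

For $\sigma\in\{\pm1\}^m$, the height of $c$ over $\xi_\sigma=\sum_a\sigma_a\tau^{\alpha_a}$ is $\sum_ju_j\tau^j$, where
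$$u_j=\eta_j+\sum_{\alpha_a+\alpha_b=j}\sigma_a\beta_b .$$
Since there are no progressions, $u_{2\alpha_k}=\sigma_k\beta_k$. So the string $(u_j)$ determines $c$. For small enough $\tau$, the heights are ordered lexicographically by these strings.

Over each $\xi_\sigma$, place one point in each of the $N+1$ gaps. We identify a point with the set of lines below it. The number of points satisfies $\log n=O(R\log m)=m^{1+o(1)}$.

A *$k$-block* for $\sigma$ is a class of lines that have the same digits $u_j$ for all $j<2\alpha_k$. Its *halves* $S_0,S_1$ are its parts with $\beta_k=0$ and $\beta_k=1$.

**Lemma 1** *The $k$-blocks and their order depend only on $\sigma_1,\dots,\sigma_{k-1}$. Moreover $\sum_S\big||S_0|-|S_1|\big|\le N/(2m)$, where $S$ runs over the $k$-blocks.*

**Proof:** Suppose that under $\sigma$ two lines agree in all digits before $j$, where $j<2\alpha_k$. They then have the same $\beta_b$ whenever $2\alpha_b<j$. In a digit $i\le j$, a term $\sigma_a\beta_b$ with $a\ge k$ has $\alpha_b\le j-\alpha_k<j/2$, so it is the same for both lines. Thus the differences between their first $j$ digits do not change with $\sigma_k,\dots,\sigma_m$. Take $j$ to be their first differing digit, or $2\alpha_k-1$ if they share a block. This proves the first claim.

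Given a line with $\beta_k=0$, set $\beta_k=1$ and subtract $\sigma_a$ from $\eta_{\alpha_a+\alpha_k}$ for each $a<k$. None of these indices lies in $T$. The operation is injective and preserves the block. It keeps the digits in range for all but a fraction $m/Q$ of the lines with $\beta_k=0$. So at most $mN/Q$ lines are left unmatched. ∎

Let $F$ be an embedding into $\ell_1^d$ with distortion $D\le m$. For each $\sigma$, let $v^\sigma(c)$ be the increment of $F$ on crossing $c$ upwards over $\xi_\sigma$. It has norm at most 1. Write $v^\sigma(S)$ for its average over a set $S$. For a uniformly random line $c$, let
$$\Delta_k(\sigma)=\mathbf E\,\big\|v^\sigma(\text{half containing }c)-v^\sigma(k\text{-block containing }c)\big\| .$$

Let $\sigma^+$ and $\sigma^-$ differ only in that $\sigma_k=1$ and $\sigma_k=-1$. Take a $k$-block $S$ preceded by the set $P$. By Lemma 1, both $P\cup S_0$ and $P\cup S_1$ are points, and $v=v^{\sigma^\pm}(S)$ does not depend on the sign. We have
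$$F(P\cup S_0)-F(P\cup S_1)=|S_0|\big(v^{\sigma^+}(S_0)-v\big)-|S_1|\big(v^{\sigma^-}(S_1)-v\big)+(|S_0|-|S_1|)v,$$
where an empty half contributes zero. The left side has norm at least $|S|/D$. For fixed $\sigma$, the two halves of a block contribute equally to $\Delta_k(\sigma)$. Summing over the blocks gives
$$\tfrac12\big(\Delta_k(\sigma^+)+\Delta_k(\sigma^-)\big)\ge\frac1D-\frac1{2m}\ge\frac1{2D}. \tag{2}$$

Now fix $\sigma$. Given $c$, draw $Z\in\{0,\pm e_1,\dots,\pm e_d\}$ with mean $v^\sigma(c)$. By the inequalities of Pinsker and Jensen, with entropy in nats,
$$\Delta_k(\sigma)^2\le2\big(H(Z\mid k\text{-block})-H(Z\mid\text{half of the }k\text{-block})\big).$$
The $(k+1)$-blocks refine the halves of the $k$-blocks. Hence $\sum_k\Delta_k(\sigma)^2\le2\ln(2d+1)$.

Averaging over $\sigma$ and using (2) gives $\ln(2d+1)\ge m/(8D^2)$. This inequality is trivial when $D>m$. We obtain:

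**Theorem 3** *For infinitely many $n$ there are $n$ points and a finite set of lines in the plane such that every embedding of their crossing metric into $\ell_1^d$ with distortion $D$ has*
$$2d+1\ge\exp\big((\log n)^{1-o(1)}/D^2\big).$$

## 3. Dimension Reduction for Bounded Littlestone Dimension

We construct a stretch-limited embedding in the sense of [11]. This is a random real function that nearly preserves each distance in expectation and never stretches a distance by much.

A random parity handles one range of distances, but it can greatly stretch a much shorter one. We therefore round each point before applying the parity. The rounding of a point changes at no more than $L$ scales, so its total cost does not depend on the number of scales.

### 3.1. Rounding

We run Littlestone's optimal algorithm [19], choosing counterexamples by min-wise sampling [8]. Bun, Livni and Moran [9] used Littlestone's algorithm to obtain a different kind of stability.

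For each $i=0,\dots,L-1$, let $\pi_i$ order the cuts by independent exponential variables of rates $w_c$. The orders are independent, and the same orders serve all points. The first elements of two nonempty sets $S,S'$ differ with probability at most $w(S\triangle S')/w(S\cup S')$.

The *run* of a point $x$ starts with $Y_0=X$. In round $i$, let $h_i=h_{Y_i}$ be a fixed optimal guess for $Y_i$; for a singleton, the guess is its element. If $h_i=x$, the run stops. Otherwise let $c_i$ be the first cut of $x\triangle h_i$ in $\pi_i$, and put
$$Y_{i+1}=\{y\in Y_i:c_i\in y\triangle h_i\}.$$
We always have $x\in Y_i$ and $L(Y_i)\le L-i$, so the run stops by round $L$. For $\theta>0$, let $x^\theta$ be the first guess in the run with $\rho(x,h_i)\le\theta$.

Fix distinct points $x,y$ and let $\delta=\rho(x,y)$. If both runs reach round $i$ having chosen the same cuts, put $r_i=\max\{\rho(x,h_i),\rho(y,h_i)\}$. Otherwise put $r_i=0$. The value $r_i$ depends only on $\pi_0,\dots,\pi_{i-1}$.

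**Lemma 2** *Let $\theta>\delta$, and let $v$ be uniform in $[1,2]$ and independent of the orders. Then*
$$\Pr[x^{v\theta}\ne y^{v\theta}]\le4\delta\sum_{i<L}\mathbf E\left[\frac{\mathbf 1\{r_i>\theta\}}{r_i}\right],$$
*where the quotient is zero when $r_i=0$.*

**Proof:** Consider the first round $i$ in which one of the points is within $v\theta$ of $h_i$ or the runs choose different cuts. We have $i<L$, since $Y_L$ cannot contain both points. If both points are within $v\theta$ of $h_i$, the roundings agree.

If exactly one is within $v\theta$, then $r_i-\delta\le v\theta<r_i$. This requires $\theta<r_i<3\theta$. Given the orders, it has probability at most $\delta/\theta\le3\delta/r_i$.

If neither is, then $r_i>\theta$ and the runs choose different cuts. The sets $x\triangle h_i$ and $y\triangle h_i$ have symmetric difference of weight $\delta$ and union of weight at least $r_i$. Given the earlier orders, their first cuts differ with probability at most $\delta/r_i$. ∎

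### 3.2. A stretch-limited embedding

Fix $\Lambda\ge2$. Choose $u$ uniformly in $[0,1)$, and put $\theta_j=\Lambda^{j+u}$ for $j\in\mathbb Z$.

For each $j$ and each cut $c$, independently take a Poisson number of copies of $c$ with mean $w_c/\theta_{j+1}$. For $h\subseteq\mathcal C$, let $\varphi_j(h)=\theta_{j+1}$ if $h$ contains an odd number of sampled copies, and $\varphi_j(h)=0$ otherwise. Such parities go back to [16]. If $\rho(h,h')=r$, then for fixed $u$,
$$\mathbf E|\varphi_j(h)-\varphi_j(h')|=\tfrac12\theta_{j+1}\big(1-e^{-2r/\theta_{j+1}}\big)\in\big[\,r-r^2/\theta_{j+1},\ r\,\big]. \tag{3}$$

We average over the rounding and add up the scales:
$$g_j(x)=\mathbf E_{\pi,v}\,\varphi_j(x^{v\theta_j}),\qquad f=\sum_{j:\ \theta_j\le w(\mathcal C)}g_j .$$
The sum converges because $0\le g_j\le\theta_{j+1}$. The only randomness left in $f$ is $u$ and the Poisson samples.

**Lemma 3** *For all $x,y$, with $\delta=\rho(x,y)$, we always have $|f(x)-f(y)|\le(8L+2)\Lambda\delta$. Moreover,*
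$$\big|\,\mathbf E|f(x)-f(y)|-\delta\,\big|\le\frac{20L+7}{\ln\Lambda}\,\delta .$$

**Proof:** Assume $x\ne y$. Fix $u$, and let $k$ satisfy $\theta_k\le\delta<\theta_{k+1}$. The term $g_k$ occurs in $f$, since $\delta\le w(\mathcal C)$. Write $G_j=|g_j(x)-g_j(y)|$ and $p_j=\Pr_{\pi,v}[x^{v\theta_j}\ne y^{v\theta_j}]$.

*Scales $j<k$.* Here $\sum_{j<k}G_j\le\sum_{j<k}\theta_{j+1}\le2\theta_k\le 2\delta$.

*Scale $k$.* We always have $G_k\le\theta_{k+1}\le\Lambda\delta$. Rounding moves a point by at most $2\theta_k$. So (3) gives $\mathbf E|g_k(x)-\varphi_k(x)|\le2\theta_k$, and likewise for $y$. Using (3) again,
$$|\mathbf E\,G_k-\delta|\le4\theta_k+\delta^2/\theta_{k+1}.$$

*Scales $j>k$.* We always have $G_j\le\Lambda\theta_jp_j$. The two roundings are at distance at most $\delta+4\theta_j\le5\theta_j$, so (3) gives $\mathbf E\,G_j\le5\theta_jp_j$. By Lemma 2,
$$\sum_{j>k}\theta_jp_j\le4\delta\sum_{i<L}\mathbf E_\pi\Big[\sum_{j:\ \theta_j<r_i}\frac{\theta_j}{r_i}\Big].$$
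For fixed $r>0$, the sum $\sum_{\theta_j<r}\theta_j/r$ is at most 2, and its mean over $u$ is $1/\ln\Lambda$. The $r_i$ do not depend on $u$. Hence $\sum_{j>k}\theta_jp_j$ is always at most $8L\delta$, and its mean over $u$ is at most $4L\delta/\ln\Lambda$.

Adding the worst-case bounds proves the first claim. For the second, $|f(x)-f(y)|$ differs from $G_k$ by at most $\sum_{j\ne k}G_j$. Both $\theta_k/\delta$ and $\delta/\theta_{k+1}$ have mean at most $1/\ln\Lambda$ over $u$. So the total error is at most $(2+4+1+20L)\delta/\ln\Lambda$. ∎

Take $\ln\Lambda=8(20L+7)/\epsilon$. As coordinates, use $d=O(L\Lambda\epsilon^{-2}\log n)$ independent copies of $f/d$. By Lemma 3 and the Chernoff bound, with high probability every embedded distance is within a factor $1\pm\epsilon/8$ of its mean. That mean is within a factor $1\pm\epsilon/8$ of the true distance. This proves:

**Theorem 4** *Let an $n$-point cut system have Littlestone dimension $L\ge1$. For all weights, its metric embeds into $\ell_1^d$ with distortion $1+\epsilon$ and $d=2^{O(L/\epsilon)}\log n$.*

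The factor $\log n$ is needed for the equilateral metric, which has $L=1$. For fixed $\epsilon\le1/120$, Theorem 2 shows that $2^{O(L)}$ cannot be replaced by $2^{o(L)}$.

## 4. Dimension Reduction for Bounded Star Number

The remaining embeddings merge many cuts into each coordinate. Replace each cut $c$ by its own half-open interval of length $w_c$. Let $\Omega$ be the disjoint union of these intervals, with Lebesgue measure $\mu$. Points become subsets of $\Omega$.

Call a measurable coloring of $\Omega$ *$\epsilon$-good* for $x,y$ if, after deleting a set of measure at most $\epsilon\rho(x,y)$, no color meets both $x\setminus y$ and $y\setminus x$. Refining a coloring preserves this property.

A coloring with classes $\Omega_1,\dots,\Omega_K$ gives the linear map $x\mapsto(\mu(x\cap\Omega_i))_i$ into $\ell_1^K$. The embedded distance is
$$\rho(x,y)-2\sum_i\min\{\mu(\Omega_i\cap x\setminus y),\ \mu(\Omega_i\cap y\setminus x)\}.$$
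For an $\epsilon$-good coloring, this lies between $(1-2\epsilon)\rho(x,y)$ and $\rho(x,y)$.

### 4.1. Two chains

**Lemma 4** *Let $\mathcal A$ and $\mathcal B$ be two chains of subsets of $\mathcal C$. There is a coloring with $O(\epsilon^{-1}\log(1/\epsilon))$ colors that is $\epsilon$-good for all $x\in\mathcal A$ and $y\in\mathcal B$.*

**Proof:** Lay the intervals end to end in an order compatible with $\mathcal A$. This gives a measure-preserving bijection $U:\Omega\to(0,w(\mathcal C)]$ such that each member of $\mathcal A$ has the form $\{U\le a\}$. Define $V$ from $\mathcal B$ in the same way. Since $\mu\{U\le t\}=\mu\{V\le t\}$, we may put
$$g(t)=\mu\{U\le t<V\}=\mu\{V\le t<U\}.$$

For $\omega\in\Omega$ with $U\ne V$, let $J$ be the closed interval with endpoints $U(\omega)$ and $V(\omega)$. Let $\ell$ be its length, and let $\gamma=\inf_Jg$. Call $\omega$ *short* if $\ell<\epsilon\gamma$, *long* if $\ell>\gamma/\epsilon$, and *medium* otherwise.

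The color of $\omega$ records the sign of $U-V$ and this type. For medium $\omega$ it also records
$$\lfloor\log_{1+\epsilon}\ell\rfloor \bmod M,\qquad M=\lceil3\log_{1+\epsilon}(1/\epsilon)\rceil+1 .$$
The set $\{U=V\}$ gets one more color.

Let $x=\{U\le a\}$ and $y=\{V\le b\}$. By symmetry assume $a\ge b$. Put $p=\mu(x\setminus y)$, $q=\mu(y\setminus x)$ and $\delta=p+q$. Then $a-b=p-q\le\delta$.

Elements of $y\setminus x$ have $V\le b\le a<U$; call them *outer*. An element of $x\setminus y$ can share a color with one of them only if $U>V$. It then has $b<V<U\le a$; call it *inner*.

The outer elements have measure $q$, and the inner ones have measure at most $a-b$. If either number is at most $\epsilon\delta$, delete the corresponding set. So assume that both exceed $\epsilon\delta$.

For $t\in[b,a]$, the two formulas for $g$ give $q\le g(t)\le p$. An inner element has $J\subseteq[b,a]$, so $\gamma\ge\epsilon\delta$ and $\ell\le\delta$. It is therefore not long. An outer element has $J\supseteq[b,a]$, so $\gamma\le\delta$ and $\ell>\epsilon\delta$. It is therefore not short.

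Suppose that an inner and an outer element have the same color. Both are then medium, so their lengths $\ell$ and $\ell'$ satisfy
$$\epsilon^2\delta\le\ell\le a-b\le\ell'\le\delta/\epsilon .$$
Their rounded logarithms differ by less than $M$ and are congruent modulo $M$. They are thus equal, and $\ell'<(1+\epsilon)(a-b)$. It follows that the outer element has $a<U\le a+\epsilon\delta$. Deleting this set, of measure at most $\epsilon\delta$, removes every conflict. ∎

### 4.2. From two chains to stars

We use the following theorem of Atminas [3, Theorem 2.1].

> For each $m$ there is a number $r$ with this property. If a bipartite graph contains neither a matching of $m$ edges nor its bipartite complement as an induced subgraph, then each side can be partitioned into at most $r$ parts so that no pair of parts induces a graph with an induced matching of two edges.

Apply it to the incidence graph of points and cuts. Both forbidden subgraphs are stars, so for star number at most $s$ we may take $m=s+1$. We get parts $X_i$ and $\mathcal C_j$ such that the traces $\{x\cap\mathcal C_j:x\in X_i\}$ form a chain for all $i,j$.

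On each $\mathcal C_j$, take the common refinement of the colorings that Lemma 4 gives for all pairs of these chains. Use disjoint colors for different $j$. For any $x,y$, the deleted sets have total measure at most $\sum_j\epsilon\,w((x\triangle y)\cap\mathcal C_j)=\epsilon\rho(x,y)$. The number of colors is $r\cdot O(\epsilon^{-1}\log(1/\epsilon))^{r^2}=\epsilon^{-O_s(1)}$. Replacing $\epsilon$ by $\epsilon/4$ gives distortion $1+\epsilon$.

Conversely, keep only the points and cuts of a star of size $m\ge3$, with unit weights. The resulting metric is equilateral. By volume, an embedding into $\ell_1^d$ with distortion $D$ forces $m\le(2D+1)^d$. We have shown:

**Theorem 5** *A cut system with star number at most $s$ has, for all weights, a linear embedding into $\ell_1^d$ with distortion $1+\epsilon$ and $d=\epsilon^{-O_s(1)}$.*

*Consequently, let a class of cut systems be closed under deleting points and cuts. All its weighted members embed into $\ell_1$ with uniformly bounded dimension and distortion if and only if its star numbers are bounded.*

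## 5. Bounded Breadth and Circular Decomposable Metrics

We divide the cuts into groups of bounded star number, so that each point meets few groups. Theorem 5 then gives an embedding with small support, which we compress by hashing. This follows the plan used for trees in [11], with the groups in place of the paths of a caterpillar decomposition.

### 5.1. Small-support embeddings

The next lemma is a variant of those in [11, 6]. It saves a factor $\log k$ because only $n$ given vectors are involved.

**Lemma 5** *Given $n$ vectors in $\ell_1$, each with at most $k$ nonzero coordinates, there is a non-expanding linear map that keeps at least a $1-\epsilon$ fraction of each pairwise distance. Its target is $\ell_1^d$ with*
$$d=O\Big(\frac k\epsilon\Big(1+\frac{\log n}{\epsilon\log 2k}\Big)\Big).$$

**Proof:** Let $B=\lceil12k/\epsilon\rceil$, $\lambda=\ln2k$ and $t=\lceil8\ln n/(\epsilon\lambda)\rceil$. In each of $t$ independent tables, send every coordinate independently to a random one of $B$ buckets. Output the bucket sums divided by $t$. This map is non-expanding.

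Normalize a difference of two of the vectors to have norm 1. Let its nonzero entries have magnitudes $a_1\ge a_2\ge\cdots$. There are at most $2k$ of them, and $a_i\le1/i$. In one table, let $Z$ be the sum of the $a_i$ that share a bucket with an earlier entry. The bucket sums of this table have norm at least $1-2Z$.

Entry $i$ collides with conditional probability at most $i/B$. The convex function $i\mapsto ie^{\lambda/i}$ is at most $3k$ at both ends of $[1,2k]$. Hence
$$\mathbf E\,e^{\lambda Z}\le\exp\Big(\sum_i\frac iB\,\lambda a_ie^{\lambda/i}\Big)\le e^{3k\lambda/B}\le e^{\epsilon\lambda/4}.$$
So the average of $Z$ over the tables exceeds $\epsilon/2$ with probability at most $e^{-t\epsilon\lambda/4}\le n^{-2}$. A union bound over the pairs finishes the proof. ∎

### 5.2. Breaking into groups

Let the breadth be at most $s$, where $s\ge1$. Fix a point $o$, and choose the sides of the cuts so that $o=\emptyset$. Given an ordering of $X$, let $\mathcal C_z$ consist of the cuts $c$ for which $z$ is the first point with $c\in z$.

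**Lemma 6** *Each group $\mathcal C_z$ has star number at most $2s$. For some ordering, every point meets at most $(s+1)\log_2(n+1)$ groups.*

**Proof:** Every cut of $\mathcal C_z$ separates $o$ from $z$. In a star formed by such cuts, the side of $y_i$ in $c_i$ contains $o$ or $z$. One of these two points works for at least half of the indices, and those indices form a fan. This proves the first claim.

For the second we use backwards analysis [22]. Take a uniformly random ordering $z_1,\dots,z_n$, fix $x$, and let $E_j$ be the event that $x$ meets $\mathcal C_{z_j}$. Condition on $z_{j+1},\dots,z_n$. This fixes the set $Z=\{z_1,\dots,z_j\}$ and the events $E_{j+1},\dots,E_n$.

Call $z\in Z$ *exposed* if some $c\in x$ belongs to $z$ and to no other member of $Z$. The exposed points and their cuts form a fan, witnessed by $x$. So at most $s$ points are exposed. The event $E_j$ occurs exactly when $z_j$ is exposed, which has conditional probability at most $s/j$.

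If $N_x$ counts the groups that $x$ meets, it follows that
$$\mathbf E\,2^{N_x}\le\prod_{j\le n}(1+s/j)\le\prod_{j\le n}(1+1/j)^s=(n+1)^s .$$
Hence some ordering has $\sum_x2^{N_x}\le(n+1)^{s+1}$. ∎

Suppose each group has a coloring with at most $K$ colors that is $(\epsilon/8)$-good for all pairs. By Section 4, $K=\epsilon^{-O_s(1)}$ suffices. Concatenate the resulting linear maps. A point has image zero in every group that it does not meet, so it has at most
$$k=\lceil K(s+1)\log_2(n+1)\rceil$$
nonzero coordinates. Now apply Lemma 5 with $\epsilon/4$. The composed map is non-expanding and keeps at least a fraction $1-\epsilon/2\ge1/(1+\epsilon)$ of each distance. For $n\ge16$, its dimension is
$$O\Big(\frac{Ks\log^2n}{\epsilon^2\log\log n}\Big). \tag{4}$$

**Theorem 6** *Let a cut system on $n\ge16$ points have breadth at most $s$. For all weights, it has a linear embedding into $\ell_1^d$ with distortion $1+\epsilon$ and $d=\epsilon^{-O_s(1)}\log^2n/\log\log n$.*

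A fan of size 3 consists of four points that three cuts divide into pairs in all three ways. Cut systems without this configuration are the weakly compatible ones, and their metrics are the totally decomposable metrics [4]. So Theorem 6 applies to these metrics with $s=2$.

### 5.3. Circular decomposable metrics

A metric is *circular decomposable* if it comes from cuts whose sides are arcs in one circular order of $X$. Such cuts cannot separate two opposite points of a quadruple from the other two. So the breadth is at most 2.

Here the theorem of Atminas is not needed. Open the circle at $o$. The cuts of $\mathcal C_z$ become intervals containing $z$. The trace $x\cap\mathcal C_z$ grows as $x$ approaches $z$ from either side, so the traces form two chains. Lemma 4 then gives $K=O(\epsilon^{-1}\log(1/\epsilon))$ in (4).

This also covers the shortest-path metrics of weighted $K_{2,3}$-minor-free graphs. Every block of such a graph is outerplanar or is $K_4$. Outerplanar metrics are circular decomposable (see [12, 11]), and so is every four-point metric [4].

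Gluing at a cut vertex $v$ preserves the property. Combine the circular orders $v,a_1,\dots,a_p$ and $v,b_1,\dots,b_q$ into $v,a_1,\dots,a_p,b_1,\dots,b_q$. The side of each cut that avoids $v$ is still an arc.

**Theorem 7** *Every circular decomposable metric on $n\ge16$ points embeds into $\ell_1^d$ with distortion $1+\epsilon$ and*
$$d=O\Big(\frac{\log(1/\epsilon)}{\epsilon^3}\cdot\frac{\log^2n}{\log\log n}\Big).$$
*In particular, this holds for the metric of every connected weighted $K_{2,3}$-minor-free graph on $n\ge16$ vertices.*

## 6. Conclusions

Excluding long ladders and excluding large fans each give dimension reduction with distortion $1+\epsilon$. The comb contains both patterns and needs polynomial dimension for small $\epsilon$. The main question we leave open is whether the comb is the only obstruction. Does every class of cut systems that is closed under deletions and omits some comb admit distortion $1+\epsilon$ in polylogarithmic dimension?

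There are also quantitative gaps. The exponent $O_s(1)$ in Theorems 5 and 6 is $2^{s^{O(s)}}$ with the bounds of [3], while Theorem 2 forces only $\Omega(s)$. We do not know whether $O_{s,\epsilon}(\log n)$ dimensions suffice for breadth $s$, as they do for trees [17]. Finally, can the bound for lines in the plane be raised to $n^{\Omega(1)}$ at every constant distortion?
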